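\documentclass[titlepage,12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\begin{titlepage}
\vglue 2cm
\begin{center}
{\large\bf Maximum a Posteriori Estimators as Limits of Bayes Estimators\\
without a Level-Set Condition}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vskip 2cm
\noindent{\bf Abstract}.\quad
Bassett and Deride showed that Bayes estimators for a shrinking $0$-$1$ loss
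need not approach a maximum a posteriori (MAP) estimator, and that a
level-set condition on the posterior gives convergence along subsequences.
We show that a small change of the loss removes this condition and gives full
convergence. For every Bayesian model on $\R^n$ with bounded posterior
densities there is a metric, arbitrarily close to the Euclidean one and
independent of the observation, whose $0$-$1$ Bayes estimators converge almost
surely to a MAP estimator whenever one exists. For a second such metric, the
limit points are exactly the posterior modes. The level-set condition is
necessary and sufficient for a limit point to exist under all such metrics,
and no sequence of lower semi-continuous losses gives convergence in all
models. For losses obtained by rescaling one function of the Euclidean
distance, we determine when regularity at a single mode can replace the
level-set condition. A suitable loss exists if and only if the modulus of
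regularity satisfies Dini's condition.
\vskip 1.5cm
\noindent{\bf }\quad 
\end{titlepage}

\section{Introduction}

This article asks when a maximum a posteriori (MAP) estimator is a limit of
Bayes estimators. The traditional argument uses the loss that is $0$ within
distance $r$ of the parameter and $1$ elsewhere, and lets $r$ tend to zero.
Bassett and Deride \cite{BD} showed that this can fail even for a continuous
posterior density with a unique mode. Their main theorem
\cite[Thm.~5.4]{BD} assumes that the density is continuous almost everywhere
and has a bounded upper level set with nonempty interior. It concludes that
the Bayes estimators have a limit point, and that each limit point is a MAP
estimator. Without the level-set condition they obtain MAP estimators only as
limits of \emph{approximate} Bayes estimators \cite[Thm.~5.2]{BD}.

By their counterexample, the level-set condition cannot be dropped if the loss
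is left exactly as it is. We show that a very small change is enough. Keep the
$0$-$1$ loss, but measure distance in a metric whose ratio to the Euclidean
distance lies in $[1-\delta,1]$ and tends uniformly to $1$ at small scales.
Our main result, Theorem \ref{thm:main}, provides such a metric for every
Bayesian model. Almost surely, if the posterior density is bounded and has a
mode, the whole family of exact Bayes estimators converges to a MAP estimator.
No continuity, level-set or uniqueness assumption is made. Under a second
metric, the limit points are all the modes and nothing else. The theorem also
contains the result of \cite{BD} and explains its hypothesis: for a bounded
density, the level-set condition holds exactly when the Bayes estimators have
a limit point under \emph{every} metric of this kind.

These metrics depend on the model and are not translation invariant. We
therefore also study the losses $1-k(\norm{\theta-z}/r)$, where $k$ is a fixed
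nonincreasing function. Theorem \ref{thm:radial} gives a necessary and
sufficient condition on $k$ under which a modulus of continuity $\omega$ at one
mode can replace the level-set condition. Some $k$ satisfies it if and only if
$\int_0^1\omega(s)\,ds/s<\infty$. In particular, one explicit loss gives the
conclusion of \cite[Thm.~5.4]{BD} for every posterior that is H\"older
continuous at one of its modes, including the counterexample of \cite{BD}.

Several other authors have studied limits of this type. Evans and Jang
\cite[\S4]{EJ} prove convergence for a unique, well-separated mode.
Dimitriadis, Patton and Schmidt \cite[Thm.~2.4]{DPS} treat log-concave kernels
and Lipschitz densities on the line with a unique mode. Such densities vanish
at infinity, so the level-set condition holds. In Bayesian inverse problems,
modes are defined through the probabilities of small balls
\cite{DLSV,CHKP,KLS}. There, subsequential convergence of the centers of the
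most probable balls is known for Gaussian priors, under conditions on the
likelihood \cite{DLSV,Lambley}. Lambley and Sullivan \cite[\S4]{LS} show that a
mode need not be a limit of such centers, and Selk \cite{Selk} studies how
small-ball ratios change when the metric is reweighted. On the negative side,
Heinrich \cite{Heinrich} proved that no single loss has the mode as its Bayes
estimator on rich classes of densities.

Our results differ from the convergence theorems above in that the loss, and
not an assumption on the posterior, keeps the estimators bounded. We use two
familiar ideas. The selection of a maximizer by a slowly vanishing penalty is
the Tikhonov, or viscosity, method \cite{Attouch}. What is new here is that the
penalty can be built into the balls of one metric, at a rate that serves almost
all observations. The counterexample uses the gliding hump method. Our last two
results extend work of O'Hara \cite{OHara} and Sakata \cite{Sakata} from
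indicator functions of bodies to densities.

Section \ref{sec:2} defines the estimators and the losses. Section
\ref{sec:3} proves the facts that are common to all these losses. Section
\ref{sec:4} constructs a model in which no sequence of losses gives convergence
for every observation. It follows that the null set in our main theorem, and
the dependence of the metric on the model, are unavoidable. Section
\ref{sec:5} contains the positive results.

As for notation, $\mu$ is Lebesgue measure, $B(\theta,r)$ is the open Euclidean
ball, $B_r=B(0,r)$ and $s_n=\mu(B_1)$. The first coordinate vector is $e_1$, and
$t_+=\max\{t,0\}$. A ball is \emph{rational} if its center and radius are.
Following \cite{BD}, we index losses and estimators by superscripts.

\section{Bayesian Background}\label{sec:2}

A \emph{Bayesian model} consists of a prior Lebesgue density $\pi$ on $\R^n$
and jointly measurable densities $p(x|\theta)$ with respect to a
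$\sigma$-finite measure on a sample space $\X$. As in \cite{BD}, we assume that
the denominator in
\[
\pi(\theta|x)=\frac{p(x|\theta)\pi(\theta)}{\int p(x|z)\pi(z)\,dz}
\]
is finite and positive for each $x$. Null sets in $\X$ refer to the marginal
law $P$ of the observation. They are also null under each $p(\cdot|\theta)$.
A \emph{Bayes estimator} for a loss $L:\R^n\times\R^n\to[0,\infty)$ is a choice
\begin{equation}\label{eq:bayes}
\hat\theta_B(x)\in\argmin_{\theta\in\R^n}\int L(\theta,z)\,\pi(z|x)\,dz .
\end{equation}

For an arbitrary probability density $f$ on $\R^n$, put
\[
M=\esssup f\in(0,\infty],\qquad
\bar f(\theta)=\lim_{\eta\downarrow0}\ \esssup_{B(\theta,\eta)}f,\qquad
\M(f)=\{\theta:\bar f(\theta)=M\}.
\]
The function $\bar f$ is upper semi-continuous, and $\bar f\geq f$ at the
Lebesgue points of $f$. Thus $\M(f)$ is the closed, possibly empty, set of
maximizers of $\bar f$. Its elements are the \emph{modes} of $f$. We call $f$
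\emph{bounded} if $M<\infty$. For $f=\pi(\cdot|x)$ we write $M(x)$ and $\M(x)$.
A \emph{MAP estimator} is a choice $\hat\theta_{MAP}(x)\in\M(x)$. The
\emph{level-set condition} is
\begin{equation}\label{eq:LS}
\lim_{R\to\infty}\ \esssup_{\norm{z}>R}f(z)<M.
\end{equation}
We check in Section \ref{sec:usc} that these notions agree with those of
\cite{BD} for the densities considered there.

We use two kinds of loss. A metric $d$ on $\R^n$ is \emph{nearly Euclidean} if
$d(\theta,z)/\norm{\theta-z}$ is bounded away from $0$ and $\infty$, and tends
to $1$ uniformly as $\norm{\theta-z}\to0$. Its $0$-$1$ losses are
\[
L_d^r(\theta,z)=\begin{cases}0&\text{if } d(\theta,z)\leq r,\\
1&\text{otherwise,}\end{cases}\qquad r>0.
\]
A \emph{profile} is a nonincreasing, left-continuous function
$k:[0,\infty)\to[0,1]$ such that $k(0)=1$, $0<\int k(\norm z)\,dz<\infty$, and
$s^nk(s)$ is nonincreasing for large $s$. Its \emph{radial losses} are
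\[
L_k^r(\theta,z)=1-k(\norm{\theta-z}/r),\qquad r>0.
\]
Both families tend pointwise to $\mathbf 1\{\theta\neq z\}$ as $r\downarrow0$.
The Euclidean metric and the profile $\mathbf 1_{[0,1]}$ both give the Bayes
estimators of \cite{BD} when $r=1/\nu$, since Euclidean spheres are null sets.

We write $\hat\theta_B^r$ for a Bayes estimator at scale $r$. All statements
about it hold for every choice of minimizers in \eqref{eq:bayes}. A \emph{limit
point} of a family $\theta^r$ is a limit along some sequence of scales tending
to $0$. The family is \emph{bounded} if
$\limsup_{r\downarrow0}\norm{\theta^r}<\infty$, and it \emph{escapes} if
$\norm{\theta^r}\to\infty$. A bounded family has a limit point along every
sequence of scales tending to $0$.

\section{Convergence of Maximizers for a Fixed Density}\label{sec:3}

\subsection{General setting}

Fix a density $f$, and let $L^r$ be either of the two families. Put $I=s_n$ for
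a metric and $I=\int k(\norm z)\,dz$ for a profile, and define
\[
K^r(\theta,z)=\frac{1-L^r(\theta,z)}{I\,r^n},\qquad
f^r(\theta)=\int K^r(\theta,z)f(z)\,dz .
\]
The Bayes estimates for the posterior $f$ are the maximizers of $f^r$, which we
denote by $\theta^r$. They exist, because $f^r$ is upper semi-continuous by
Fatou's lemma, vanishes at infinity by dominated convergence, and is positive
somewhere. The next statement is a routine extension of \cite[Thm.~5.3]{BD}.

\begin{proposition}\label{prop:basic}
For every density $f$, each limit point of $\theta^r$ is a mode. If
\eqref{eq:LS} holds, then $\theta^r$ is bounded.
\end{proposition}

\begin{proof}
As $r\downarrow0$ we have, for each $\eta>0$,
\begin{equation}\label{eq:K}
\sup_\theta\Big|\int K^r(\theta,z)\,dz-1\Big|\to0,\qquad
\sup_{\norm{\theta-z}\geq\eta}K^r(\theta,z)\to0 .
\end{equation}
For a metric this holds because its balls of radius $r$ lie between concentric
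Euclidean balls of radii $r(1\pm o(1))$, uniformly in the center. For a profile
the integral equals $1$, and $s^nk(s)\to0$ because this function is eventually
nonincreasing and integrable against $ds/s$.

Let $y$ be a Lebesgue point of $f$. For each $R$,
\[
f^r(y)\geq f(y)\int_{B(y,Rr)}K^r(y,z)\,dz
-\frac1{Ir^n}\int_{B(y,Rr)}|f(z)-f(y)|\,dz .
\]
Letting $r\downarrow0$ and then $R\to\infty$ gives $\liminf f^r(y)\geq f(y)$.
Hence $\liminf f^r(\theta^r)\geq M$.

Now suppose that a set $A$ and numbers $\eta>0$ and $0\leq\alpha<M$ are such
that $f\leq\alpha$ a.e.\ on $B(\theta,\eta)$ for each $\theta\in A$. Then
\eqref{eq:K} gives $\limsup\sup_Af^r\leq\alpha$, so $\theta^r\notin A$ for
small $r$. If $\theta^*$ is not a mode, this applies to a small ball around
$\theta^*$. If \eqref{eq:LS} holds, it applies to the complement of a large
ball.
\end{proof}

\subsection{Upper semi-continuous densities}\label{sec:usc}

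In \cite{BD}, the density $f$ is continuous at each point of a set $C$ of full
measure, and equals the upper semi-continuous envelope of $f|_C$. For such $f$
and open $U$ we have $\esssup_Uf=\sup_{U\cap C}f$. Therefore $\bar f=f$, and the
modes are the maximizers of $f$. Moreover, a nonempty set $\{f>\alpha\}$
contains a point of $C$ and so has an interior point. Consequently
\eqref{eq:LS} holds if and only if some set $\{f>\alpha\}$ is bounded and has
nonempty interior. This is the hypothesis of \cite[Thm.~5.4]{BD}.

\section{Counterexample}\label{sec:4}

The counterexample in \cite{BD} concerns one sequence of losses. We now give a
model that defeats all reasonable sequences. Call a measurable loss $L\geq0$
\emph{regular} if $L(\cdot,z)$ is lower semi-continuous for each $z$ and
$L(\theta,\cdot)$ is locally integrable for each $\theta$. The losses of
Section \ref{sec:2} are regular, and so is every continuous loss.

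\begin{theorem}\label{thm:nogo}
There is a Bayesian model with $\X=(0,1)$ in which every posterior density is
continuous and has a unique mode, and for which no sequence of regular losses
$L^\nu$ has the following property: for every $x$, the minimizers in
\eqref{eq:bayes} exist for large $\nu$, and every choice of them converges to
$\hat\theta_{MAP}(x)$.
\end{theorem}

\begin{proof}
Let $\tau(z)=(1-\norm z)_+$. For integers $j,q\geq1$ put
\[
h_{j,q}(z)=2^{-j}\,\tau(2^jqz)+(1-2^{-j-1})\,\tau\big(2^jq(z-3je_1)\big).
\]
Let $q_1,q_2,\dots$ be the continued fraction digits of $x\in(0,1)$. Every
infinite sequence of positive integers occurs, and so does every finite one
whose last term is at least $2$. Define $F_x=\sum_jh_{j,q_j}$ and
$f_x=F_x/\int F_x$. The function $F_x$ is continuous and integrable. If $x$ has
$N$ digits, its unique maximizer is $3Ne_1$, because
$F_x(0)=1-2^{-N}<1-2^{-N-1}$. If $x$ is irrational, its unique maximizer is
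$0$, where it equals $1$.

Put $\pi(z)=\int_0^1f_x(z)\,dx$. Let $p(x|z)=f_x(z)/\pi(z)$ when
$0<\pi(z)<\infty$, and $p(x|z)=1$ otherwise. If $f_x(z)>0$, then
$h_{j,q_j}(z)>0$ for some $j$. The numbers that share the first $j$ digits of
$x$ form a set of positive measure, so $\pi(z)>0$. Also $\pi$ is finite almost
everywhere. Hence the posterior density is $f_x$ for every $x$.

Suppose that $L^\nu$ has the stated property, and write
$R^\nu(\theta,F)=\int L^\nu(\theta,z)F(z)\,dz$. We choose digits $q_j\geq2$
inductively, starting from $q_1=2$. Given $q_1,\dots,q_N$, the function
$F^N=\sum_{j\leq N}h_{j,q_j}$ is a multiple of a posterior density with mode
$3Ne_1$. So there is $\nu_N\geq N$ such that $R^{\nu_N}(\cdot,F^N)$ has a
minimizer $y^N$, and has none in the closed unit ball. This function is finite,
and it is lower semi-continuous by Fatou's lemma. Thus
\[
g_N:=\min_{\norm\theta\leq1}R^{\nu_N}(\theta,F^N)-R^{\nu_N}(y^N,F^N)>0 .
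\]
By local integrability we can take $q_{N+1}$ so large that
\[
R^{\nu_i}(y^i,h_{N+1,q_{N+1}})\leq2^{-N-1}g_i\qquad(i=1,\dots,N).
\]
Let $x$ be the irrational number with these digits. For every $N$, since
$F_x\geq F^N$,
\[
R^{\nu_N}(y^N,F_x)\leq R^{\nu_N}(y^N,F^N)+\tfrac12g_N
<\min_{\norm\theta\leq1}R^{\nu_N}(\theta,F^N)
\leq\inf_{\norm\theta\leq1}R^{\nu_N}(\theta,F_x).
\]
At this $x$, no Bayes estimate for $L^{\nu_N}$ lies in the unit ball. But
$\hat\theta_{MAP}(x)=0$, which is a contradiction.
\end{proof}

In the terminology of \cite{DPS}, the mode is not asymptotically elicitable by
regular losses on the continuous densities with a unique mode.

\section{Convergence results}\label{sec:5}

We first treat $0$-$1$ losses, passing from a fixed density to a Bayesian
model. We then turn to radial losses, and finish with quasiconcave densities.

Fix $\delta\in(0,1)$ and put $\epsilon_j=\delta/(1+\log j)$ for $j\geq1$. A
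\emph{scale sequence} is a sequence $r_j$ of powers of $1/2$ with $r_1\leq1$
and $r_{j+1}\leq r_j/(j+1)$. In particular $r_j\leq1/j$. The next lemma,
proved in Appendix \ref{sec:app}, produces a metric whose balls have a
prescribed small excess of volume.

\begin{lemma}\label{lem:metric}
Let $(r_j)$ be a scale sequence, let $\phi_j:\R^n\to[0,\frac12]$ be
$1$-Lipschitz functions, and put
$\Phi_J=\epsilon_J^{-1}\sum_{j\geq J}(\epsilon_j-\epsilon_{j+1})\phi_j$.
There is a nearly Euclidean metric $d$ with
\begin{equation}\label{eq:close}
(1-\delta)\norm{\theta-z}\leq d(\theta,z)\leq\norm{\theta-z},
\end{equation}
whose balls $W^r(\theta)=\{z:d(\theta,z)\leq r\}$ are contained in
$\overline{B(\theta,2r)}$ and satisfy
\begin{equation}\label{eq:vol}
\mu(W^r(\theta))=s_nr^n\Big(1+n\epsilon_J\big(\Phi_J(\theta)+o(1)\big)\Big)
\end{equation}
as $J\to\infty$, uniformly in $\theta\in\R^n$ and $r\in(r_{J+1},r_J]$.
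\end{lemma}

For $a\in\R^n$ let $\psi_a(\theta)=1/(2+2\norm{\theta-a})$. Given a scale
sequence, we apply the lemma in three ways.
\begin{itemize}
\item The metric $d_a$ comes from $\phi_j=\psi_a$ for all $j$.
\item The metric $d_\infty$ comes from $\phi_j=\frac12-\psi_0$ for all $j$.
\item Let $a_1,a_2,\dots$ list each point of $\mathbb Q^n$ infinitely often,
and choose $1=J_1<J_2<\cdots$ with $\epsilon_{J_{l+1}}/\epsilon_{J_l}\to0$. The
metric $d_*$ comes from $\phi_j=\psi_{a_l}$ for $J_l\leq j<J_{l+1}$. In this
case
\begin{equation}\label{eq:blocks}
\sup_\theta|\Phi_{J_l}(\theta)-\psi_{a_l}(\theta)|
\leq\epsilon_{J_{l+1}}/\epsilon_{J_l}\to0 .
\end{equation}
\end{itemize}

The excess of volume has to outweigh what is lost by averaging the density.
For a bounded density $f$ and a nonempty open set $U$, define
\[
\Delta_U(r)=\inf_{y\in U}\ r^{-n}\int_{B(y,2r)}(M-f(z))\,dz .
\]
We say that $U$ is \emph{resolved} if
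$\sup_{r\leq r_j}\Delta_U(r)=o(\epsilon_j)$ as $j\to\infty$. An open set that
contains a resolved set is resolved.

\begin{theorem}\label{thm:det}
Let $f$ be a bounded density.
\begin{enumerate}[(a)]
\item Suppose that $\M(f)\neq\emptyset$ and that every open set meeting $\M(f)$
is resolved. Under $d_a$, the family $\theta^r$ is bounded and its limit points
are modes at minimal Euclidean distance from $a$. Under $d_*$, its set of limit
points is $\M(f)$.
\item Suppose that $\{z:\norm z>R\}$ is resolved for every $R\in\N$. Then
$\theta^r$ escapes under $d_\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
Define $J=J(r)$ by $r\in(r_{J+1},r_J]$, and let $U$ be resolved. There are
points $y^r\in U$ with $\int_{B(y^r,2r)}(M-f)=o(r^n\epsilon_J)$. Since
$\theta^r$ is a maximizer,
\[
M\mu(W^r(\theta^r))\geq\int_{W^r(\theta^r)}f\geq\int_{W^r(y^r)}f
\geq M\mu(W^r(y^r))-o(r^n\epsilon_J).
\]
Insert \eqref{eq:vol}, cancel the leading terms, and divide by
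$Mns_nr^n\epsilon_J$. This gives
\begin{equation}\label{eq:key}
\Phi_J(\theta^r)\geq\inf_U\Phi_J-o(1)\qquad(r\downarrow0).
\end{equation}

For (a), let $m$ be a mode nearest to $a$ and take $U=B(m,\eta)$. Under $d_a$
we have $\Phi_J=\psi_a$, so $\liminf\psi_a(\theta^r)\geq\psi_a(m)-\eta$. As
$\eta$ is arbitrary,
\begin{equation}\label{eq:near}
\limsup\norm{\theta^r-a}\leq\dist(a,\M(f)).
\end{equation}
All limit points are modes by Proposition \ref{prop:basic}, and the claim about
$d_a$ follows.

Under $d_*$, fix $a\in\mathbb Q^n$. By \eqref{eq:blocks} and \eqref{eq:key},
the bound \eqref{eq:near} holds along the scales $r_{J_l}$ with $a_l=a$. So for
any mode $m$ there is a limit point within $2\norm{a-m}$ of $m$. The set of
limit points is closed, so letting $a\to m$ shows that it contains $m$. By
Proposition \ref{prop:basic} it equals $\M(f)$.

For (b), apply \eqref{eq:key} with $\Phi_J=\frac12-\psi_0$ and
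$U=\{\norm z>R\}$. This gives $\liminf\norm{\theta^r}\geq R$ for every $R$.
\end{proof}

Our main result follows once a scale sequence is found that serves almost all
observations.

\begin{theorem}\label{thm:main}
Consider any Bayesian model, and let $\delta\in(0,1)$.
\begin{enumerate}[(i)]
\item For the $0$-$1$ losses of any nearly Euclidean metric, and for every $x$,
all limit points of $\hat\theta_B^r(x)$ lie in $\M(x)$. If $\pi(\cdot|x)$
satisfies the level-set condition, then $\hat\theta_B^r(x)$ is bounded.
\end{enumerate}
Moreover, there are a null set $\mathcal N\subseteq\X$ and nearly Euclidean
metrics $d_a$ $(a\in\R^n)$, $d_*$ and $d_\infty$, all satisfying
\eqref{eq:close}, such that the following hold for each $x\notin\mathcal N$
with $M(x)<\infty$.
\begin{enumerate}[(i),start=2]
\item Under $d_*$, the set of limit points of $\hat\theta_B^r(x)$ is exactly
$\M(x)$.
\item If $\M(x)\neq\emptyset$, then under $d_a$ the family $\hat\theta_B^r(x)$
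is bounded, and its limit points are modes nearest to $a$.
\item If $\pi(\cdot|x)$ violates the level-set condition, then
$\hat\theta_B^r(x)$ escapes under $d_\infty$.
\end{enumerate}
Finally, let $\X_0=\{x:M(x)<\infty,\ \M(x)\neq\emptyset\}$.
\begin{enumerate}[(i),start=5]
\item For Lebesgue almost every $a$ there is a measurable MAP estimator on
$\X_0$ such that, under $d_a$,
\[
\lim_{r\downarrow0}\hat\theta_B^r(x)=\hat\theta_{MAP}(x)
\quad\text{for almost every }x\in\X_0 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) is Proposition \ref{prop:basic}.

For open $U$, let $M_U(x)=\esssup_U\pi(\cdot|x)$. This is the supremum of the
averages of $\pi(\cdot|x)$ over the rational balls in $U$, so it is measurable
in $x$. Let $U_1,U_2,\dots$ list the rational balls and the sets
$\{\norm z>R\}$, $R\in\N$. If $M_{U_i}(x)=M(x)<\infty$, let $\Delta_i(x,r)$ be
$\Delta_{U_i}(r)$ for the density $\pi(\cdot|x)$. Otherwise let
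$\Delta_i(x,r)=0$. The infimum that defines $\Delta_{U_i}$ may be taken over
rational $y$, so $\Delta_i$ is measurable in $x$. In the first case, each
Lebesgue point $y\in U_i$ gives
\[
\limsup_{r\downarrow0}\Delta_i(x,r)\leq2^ns_n\big(M(x)-\pi(y|x)\big),
\]
and the right side can be made arbitrarily small. Thus $\Delta_i(x,r)\to0$ for
all $i$ and $x$.

It follows that for each $j$ the measurable functions
\[
S_{j,l}(x)=\max_{i\leq j}\ \sup_{l'\geq l}\ \Delta_i(x,2^{-l'}),
\qquad l,l'\in\N,
\]
tend to $0$ pointwise as $l\to\infty$. Choose integers $l_j$ increasing so fast
that $r_j=2^{-l_j}$ is a scale sequence and $P(S_{j,l_j}>1/j)\leq2^{-j}$. By
the Borel--Cantelli lemma there is a null set $\mathcal N$ outside which
$S_{j,l_j}(x)\leq1/j$ for all large $j$. Since $r^n\Delta_i(x,r)$ is
nondecreasing in $r$, we have $\Delta_i(x,r)\leq2^n\Delta_i(x,2^{-l})$ for
$2^{-l-1}<r\leq2^{-l}$. Hence, for $x\notin\mathcal N$, each $i$, and all large
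$j$,
\[
\sup_{r\leq r_j}\Delta_i(x,r)\leq2^n/j=o(\epsilon_j).
\]

Let $x\notin\mathcal N$ and $M(x)<\infty$. We have shown that every $U_i$ with
$M_{U_i}(x)=M(x)$ is resolved. This covers each rational ball that contains a
mode, so every open set meeting $\M(x)$ is resolved. If \eqref{eq:LS} fails, it
also covers the sets $\{\norm z>R\}$. Theorem \ref{thm:det} now gives
(ii)--(iv), except for (ii) with $\M(x)=\emptyset$, which follows from (i).

For (v), note that upper semi-continuity and compactness give, for $t\geq0$,
\[
\dist(a,\M(x))\leq t\iff M_{B(a,t+1/j)}(x)=M(x)\ \text{ for all }j\geq1 .
\]
So $D(x,a)=\dist(a,\M(x))^2$ is measurable in $x$, and $\X_0$ is measurable.
For $x\in\X_0$, the function $D(x,\cdot)$ is locally Lipschitz. Thus $D$ is
jointly measurable on $\X_0\times\R^n$, and so is the set where all its partial
derivatives in $a$ exist. By the theorems of Rademacher and Fubini, for almost
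every $a$ these derivatives exist at $(x,a)$ for almost every $x\in\X_0$.

Take such a pair $(x,a)$, and let $m$ be a mode nearest to $a$. The function
$b\mapsto\norm{b-m}^2-D(x,b)$ is nonnegative and vanishes at $a$, so its
partial derivatives vanish there. Therefore $m=a-\frac12\nabla_aD(x,a)$. The
nearest mode is thus unique and measurable in $x$. It defines
$\hat\theta_{MAP}$ up to a null set, and (iii) gives the convergence.
\end{proof}

For the Euclidean metric, part (i) contains \cite[Thm.~5.4]{BD}. Applying the
theorem to a sample space with one point, and taking $a$ to be a mode in (iii),
gives two characterizations.

\begin{corollary}\label{cor:single}
Let $f$ be a bounded density. A point is a mode of $f$ if and only if it is the
limit of the $0$-$1$ Bayes estimates for some nearly Euclidean metric. The
level-set condition holds if and only if these estimates have a limit point for
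every nearly Euclidean metric.
\end{corollary}

Theorem \ref{thm:nogo} shows that $\mathcal N$ cannot be taken empty in (iii).
Applied to models with one sample point, it also shows that the metric cannot
be independent of the model. Boundedness is needed too. Let $f$ equal
$c_j\norm{z-3je_1}^{-\alpha_j}$ on $B(3je_1,1)$ for $j\geq1$, and $0$ elsewhere,
where $0<\alpha_1<\alpha_2<\cdots<n$ and the constants $c_j>0$ make $f$ a
density. Each point $3je_1$ is a mode. In any nearly Euclidean metric, balls
centered in a given bounded set have mass $O(r^{n-\alpha_j})$ for some $j$,
whereas the ball centered at $3(j+1)e_1$ has mass of order
$r^{n-\alpha_{j+1}}$. So the Bayes estimates escape.

For H\"older likelihoods there is no exceptional set, and the metric can be
chosen from the prior alone.

\begin{proposition}\label{prop:prior}
Let the prior density be locally bounded. There is a scale sequence, depending
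only on the prior, such that (ii) and (iii) of Theorem \ref{thm:main} hold for
every likelihood and every $x$ for which $p(x|\cdot)$ is locally H\"older
continuous.
\end{proposition}

\begin{proof}
For each $j$, cover $B_j$ by finitely many open balls $Q$ of radius $1/j$. In
each of them choose a Lebesgue point $y_Q$ of $\pi$ with
$\pi(y_Q)>\esssup_Q\pi-1/j$. Choose a scale sequence so that, for these $Q$ and
all $r\leq r_j$, the average of $\pi$ over $B(y_Q,2r)$ is at least
$\esssup_Q\pi-2/j$.

Write the posterior as $f=\ell\pi$ with $\ell$ locally H\"older. If $f$ has no
mode, the claims follow from Proposition \ref{prop:basic}. Let $m$ be a mode
and $U$ an open set containing it. By continuity of $\ell$ we have
$M=\ell(m)\bar\pi(m)\in(0,\infty)$. Let $\beta\in(0,1]$ be a H\"older exponent
of $\ell$ near $m$. For large $j$, the point $m$ lies in one of the balls $Q$,
and then $y_Q\in U$. For $r\leq r_j$ we have $B(y_Q,2r)\subseteq B(m,4/j)$, so
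the average of $f$ over $B(y_Q,2r)$ is at least
\[
\big(\ell(m)-O(j^{-\beta})\big)\big(\bar\pi(m)-2/j\big)=M-O(j^{-\beta}).
\]
Since $j^{-\beta}=o(\epsilon_j)$, the set $U$ is resolved. Apply Theorem
\ref{thm:det}(a).
\end{proof}

We now consider radial losses, which are invariant under translations and
rotations and need no adjustment to the model. A profile with a heavy tail
rewards mass at a fixed distance from the estimate. Far from the origin there
is little such mass, and this can prevent escape. Write
$k_r(z)=k(\norm z/r)$ and
\[
G^r(\theta)=\int k_r(z-\theta)f(z)\,dz ,
\]
so that $\theta^r$ maximizes $G^r$.

\begin{lemma}\label{lem:tail}
Let $k$ be a positive profile and $f$ a bounded density. Suppose that there are
$m\in\R^n$ and $A<\infty$ such that, for all small $r$,
\[
\int_{B(m,1)}(M-f(z))\,k_r(z-m)\,dz\leq A\,k(1/r).
\]
Then $\theta^r$ is bounded.
\end{lemma}

\begin{proof}
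By assumption, $G^r(m)\geq M\int_{B_1}k_r-Ak(1/r)$. Choose $w\in(0,1)$ with
$Mns_n\log(1/w)>A+1$. Then choose $R$ such that
$\int_{B(\theta,1)}f\leq Ms_nw^n$ whenever $\norm\theta\geq R$. We have
\[
k_r\leq k(w/r)\mathbf 1_{B_1}+\big(k_r-k(w/r)\big)\mathbf 1_{B_w}
+k(1/r)\mathbf 1_{\R^n\setminus B_1},
\]
and the three terms are nonnegative. For $\norm\theta\geq R$, integrate them
against $f(\theta+\cdot)$, using in turn the choice of $R$, the bound
$f\leq M$, and $\int f=1$. This gives
\[
G^r(\theta)\leq M\int_{B_w}k_r+k(1/r).
\]
Since $s^nk(s)$ is eventually nonincreasing, for small $r$ we have
$k(s/r)\geq s^{-n}k(1/r)$ for all $s\in[w,1]$. Therefore
\begin{align*}
G^r(m)-G^r(\theta)&\geq Mns_n\int_w^1k(s/r)s^{n-1}\,ds-(A+1)k(1/r)\\
&\geq k(1/r)\big(Mns_n\log(1/w)-A-1\big)>0 .
\end{align*}
So $\norm{\theta^r}<R$ for small $r$.
\end{proof}

A \emph{modulus} is a continuous nondecreasing function $\omega$ on $[0,1]$
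with $\omega(0)=0$, $\omega(1)=1$, and $\omega(s)>0$ for $s>0$. A mode $m$ of a
bounded density is \emph{$\omega$-regular} if, for some $C$,
\[
M-f(z)\leq C\omega(\norm{z-m})\quad\text{for a.e. }z\in B(m,1).
\]
Since $C$ is arbitrary, this restricts $f$ only in an arbitrarily small
neighborhood of $m$.

\begin{theorem}\label{thm:radial}
For a profile $k$ and a modulus $\omega$, the following are equivalent.
\begin{enumerate}[(a)]
\item For every bounded density with an $\omega$-regular mode, the Bayes
estimates for $L_k^r$ are bounded and their limit points are modes.
\item For every continuous density whose mode is unique and $\omega$-regular,
the Bayes estimates for $L_k^r$ converge to the mode.
\item There is $A<\infty$ such that, for all small $r$,
\[
\int_0^1\omega(s)\,k(s/r)\,s^{n-1}\,ds\leq A\,k(1/r).
\]
\end{enumerate}
Given $\omega$, a profile with these properties exists if and only if
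$\int_0^1\omega(s)\,ds/s<\infty$.
\end{theorem}

\begin{proof}
The integral in (c) is positive, so (c) forces $k$ to be positive. Then (c)
implies (a) by Lemma \ref{lem:tail} and Proposition \ref{prop:basic}. Clearly
(a) implies (b).

Suppose that (c) fails, and put $H(r)=\int_{B_1}\omega(\norm z)k_r(z)\,dz$. We
claim that for each $w\in(0,1)$ there are arbitrarily small $r$ with
\begin{equation}\label{eq:fail}
H(r)>2s_nk(w/r).
\end{equation}
If not, then for some $w$ and all small $r$,
\[
k\big(w/(2r)\big)\int_{B_{w/2}}\omega(\norm z)\,dz\leq H(r)\leq2s_nk(w/r).
\]
Hence $k(s/2)\leq A'k(s)$ for some $A'$ and all large $s$. Iterating a fixed
number of times gives $k(w/r)\leq A''k(1/r)$ for small $r$. Then
$H(r)\leq2s_nA''k(1/r)$, which is (c). This proves the claim.

Let $w_j=2^{-j-1}$ for $j\geq1$. By \eqref{eq:fail} there are
$\rho_j\leq1/j$ and $c_j\in(0,1)$ with
\begin{equation}\label{eq:choice}
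H(\rho_j)>2s_nk(w_j/\rho_j)+s_n(1-c_j).
\end{equation}
Let $\chi_j:\R^n\to[0,1]$ be continuous, equal to $1$ on $B(3je_1,w_j)$, and
equal to $0$ outside $B(3je_1,2w_j)$. Put
\[
F_0(z)=\big(1-\omega(\norm z)\big)\mathbf 1_{B_1}(z),\qquad
F=F_0+\sum_{j\geq1}c_j\chi_j .
\]
Then $\sum_j\int\chi_j\leq s_n$, and $F$ is a multiple of a continuous density
whose only mode, $0$, is $\omega$-regular. Form $G^r$ with $F$ in place of $f$.

The functions $k_r$ and $F_0$ are mixtures of indicators of balls centered at
$0$, and two balls overlap most when they are concentric. So
$\int k_r(z-\theta)F_0(z)\,dz$ is largest at $\theta=0$. The supports of the
$\chi_j$ are at distance more than $1$ from $B_1$. Hence
\[
G^r(\theta)\leq\int_{B_1}k_r-H(r)+s_nk(1/r)\qquad(\norm\theta\leq1).
\]
On the other hand,
\[
G^r(3je_1)\geq c_j\int_{B_{w_j}}k_r
\geq\int_{B_1}k_r-s_nk(w_j/r)-s_n(1-c_j).
\]
By \eqref{eq:choice}, no maximizer of $G^{\rho_j}$ lies in the unit ball. Thus
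(b) fails, and the three statements are equivalent.

If (c) holds, then for each $w\in(0,1)$ the bound $k(s/r)\geq s^{-n}k(1/r)$,
valid on $[w,1]$ for small $r$, gives $\int_w^1\omega(s)\,ds/s\leq A$. So
$\omega$ satisfies Dini's condition.

Conversely, assume Dini's condition. Then $u(t)=\omega(e^{-t})$ is integrable
on $[0,\infty)$. The function
\[
v(t)=\sum_{j\geq0}4^{-j}u(2^{-j}t)
\]
is continuous, positive, nonincreasing and integrable. It satisfies $u\leq v$
and $v(t/2)\leq4v(t)$. Therefore
\[
\int_0^Tu(t)v(T-t)\,dt\leq2\,v(T/2)\int_0^\infty v\leq8\,v(T)\int_0^\infty v .
\]
Define a profile by $k(s)=1$ for $s\leq1$ and $k(s)=s^{-n}v(\log s)/v(0)$ for
$s\geq1$. Let $T=\log(1/r)$, so that $k(1/r)=r^nv(T)/v(0)$. Splitting the
integral in (c) at $s=r$, we find that it is at most
\[
r^nu(T)+\frac{r^n}{v(0)}\int_0^Tu(t)v(T-t)\,dt
\leq\Big(v(0)+8\int_0^\infty v\Big)k(1/r). \qedhere
\]
\end{proof}

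The theorem has three immediate applications.
\begin{itemize}
\item Condition (c) forces $k>0$ and $k(s/2)=O(k(s))$. So for the Euclidean
$0$-$1$ loss, and for a Gaussian profile, no modulus can replace the level-set
condition.
\item For $\omega(s)=(1+\log(1/s))^{-2}$ one may take $v=u$ in the last step.
Thus the profile with $k(s)=s^{-n}(1+\log s)^{-2}$ for $s\geq1$ gives the
conclusion of \cite[Thm.~5.4]{BD}, in every model, at every $x$ for which the
posterior is H\"older continuous at one of its modes.
\item For the Student profile $k(s)=(1+s^2)^{-(n+\gamma)/2}$ with $\gamma>0$,
the integral in (c) divided by $k(1/r)$ tends to
$\int_0^1\omega(s)s^{-\gamma-1}\,ds$, by monotone convergence. For
$\omega(s)=s^\beta$, condition (c) therefore holds exactly when $\gamma<\beta$.
The counterexample of \cite{BD} has $\beta=\frac12$, so its mode is the limit
of these Bayes estimates for every $\gamma<\frac12$.
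\end{itemize}

For Student profiles we can also say which modes are selected. Sakata
\cite{Sakata} found this selection rule for indicator functions of bodies
satisfying a cone condition.

\begin{theorem}\label{thm:student}
Let $k$ be the Student profile with parameter $\gamma$, and let $f$ be a
bounded density for which
\[
E(\theta)=\int\frac{M-f(z)}{\norm{z-\theta}^{n+\gamma}}\,dz
\]
is finite at some point. Then $\theta^r$ is bounded, and each of its limit
points is a mode that minimizes $E$ over $\R^n$.
\end{theorem}

\begin{proof}
For $r\leq1$ we have $k_r(z)\leq2^{(n+\gamma)/2}k(1/r)\norm z^{-n-\gamma}$. So
Lemma \ref{lem:tail} applies at any $m$ with $E(m)<\infty$, and $\theta^r$ is
bounded. Its limit points are modes by Proposition \ref{prop:basic}.

The point $\theta^r$ minimizes the continuous function
\[
E^r(\theta)=\int\frac{M-f(z)}{(r^2+\norm{z-\theta}^2)^{(n+\gamma)/2}}\,dz ,
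\]
which increases to $E$ as $r\downarrow0$. Suppose that $r^\nu\to0$ and
$\theta^{r^\nu}\to\theta^*$. For every $\rho>0$ and every $\theta$,
\[
E^\rho(\theta^*)=\lim_\nu E^\rho(\theta^{r^\nu})
\leq\liminf_\nu E^{r^\nu}(\theta^{r^\nu})\leq E(\theta).
\]
Letting $\rho\downarrow0$ gives $E(\theta^*)\leq E(\theta)$.
\end{proof}

For quasiconcave densities, \cite[Thm.~5.5]{BD} provides limit points. The
Euclidean $0$-$1$ Bayes estimates need not converge, as the uniform density on
a ball shows. With a Student profile they converge whenever Theorem
\ref{thm:student} applies, even if the mode is not unique. The proof uses the
convexity argument for radial centers of convex bodies
\cite{Moszynska,OHara} on each level set.

\begin{corollary}
If the density in Theorem \ref{thm:student} is quasiconcave, and in particular
if it is log-concave, then $\theta^r$ converges to a mode.
\end{corollary}

\begin{proof}
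For $0<\alpha<M$, the set $\{f>\alpha\}$ is convex and has finite positive
volume. Its closure $C_\alpha$ is therefore a convex body, differs from it by a
null set, and contains every mode. For $\theta\in C_\alpha$ and a unit vector
$\xi$, let $\rho_\alpha(\theta,\xi)=\max\{t:\theta+t\xi\in C_\alpha\}$. This
is concave in $\theta$. For $\theta\in\bigcap_\alpha C_\alpha$, Tonelli's
theorem and polar coordinates give
\[
E(\theta)=\int_0^M\!\!\int_{\R^n\setminus C_\alpha}
\frac{dz\,d\alpha}{\norm{z-\theta}^{n+\gamma}}
=\frac1\gamma\int_0^M\!\!\int_{S^{n-1}}
\rho_\alpha(\theta,\xi)^{-\gamma}\,d\xi\,d\alpha .
\]
Let $m$ and $m'$ be modes that minimize $E$. The function $t^{-\gamma}$ is
decreasing and strictly convex, so comparison with $(m+m')/2$ shows that
$\rho_\alpha(m,\xi)=\rho_\alpha(m',\xi)$ for almost all $(\alpha,\xi)$. For
some $\alpha$, the bodies $C_\alpha-m$ and $C_\alpha-m'$ then agree up to a
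null set. They have the same centroid, so $m=m'$. By Theorem
\ref{thm:student}, the family $\theta^r$ is bounded and has only one limit
point.
\end{proof}

\appendix
\section{Proof of Lemma \ref{lem:metric}}\label{sec:app}

\begin{proof}
Throughout, $t=\norm{\theta-z}$. Let $\lambda_j(\theta,z)$ be the infimum of
$\int(1-\phi_j)\,ds$ over the polygonal paths from $\theta$ to $z$, where $ds$
is arc length. This is a metric, and $t/2\leq\lambda_j\leq t$. On
$\overline{B(\theta,t)}$ the function $\phi_j$ differs from $\phi_j(\theta)$ by
at most $t$. The segment from $\theta$ to $z$ lies in this ball, and every path
from $\theta$ to $z$ has length at least $t$ inside it. Hence
\begin{equation}\label{eq:length}
|t-\lambda_j(\theta,z)-\phi_j(\theta)t|\leq t^2 .
\end{equation}

The function $\sigma_j=\min\{t,\,r_j+\lambda_j\}$ is also a metric. To check the
triangle inequality, consider $\sigma_j(\theta,y)+\sigma_j(y,z)$. If both terms
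equal the Euclidean distances, the sum is at least $t$. Otherwise, since
$\lambda_j$ is at most the Euclidean distance, the sum is at least
\[
r_j+\lambda_j(\theta,y)+\lambda_j(y,z)\geq r_j+\lambda_j(\theta,z).
\]
The positive numbers $\epsilon_j-\epsilon_{j+1}$ sum to $\delta$. Therefore
\begin{align*}
d&=(1-\delta)t+\sum_{j\geq1}(\epsilon_j-\epsilon_{j+1})\sigma_j\\
&=t-\sum_{j\geq1}(\epsilon_j-\epsilon_{j+1})(t-\lambda_j-r_j)_+
\end{align*}
is a metric that satisfies \eqref{eq:close}. Also $d\geq t/2$, which gives
$W^r(\theta)\subseteq\overline{B(\theta,2r)}$.

Suppose that $r_{J+1}<t\leq2r_J$, and put
$b_j=(t-\lambda_j-r_j)_+/t\in[0,\frac12]$. For $j<J$ we have $b_j=0$, because
$t-\lambda_j\leq t/2\leq r_j$. For $j=J$ and $j=J+1$ we have
$|b_j-\phi_j(\theta)|\leq\frac12$. For $j\geq J+2$, \eqref{eq:length} gives
\[
|b_j-\phi_j(\theta)|\leq t+\frac{r_j}{t}
\leq2r_J+\frac{r_{J+2}}{r_{J+1}}\leq\frac3J .
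\]
Summing over $j$, we obtain
\begin{equation}\label{eq:ratio}
\Big|1-\frac{d(\theta,z)}t-\epsilon_J\Phi_J(\theta)\Big|\leq\eta_J\epsilon_J,
\qquad
\eta_J=\frac12\Big(1-\frac{\epsilon_{J+2}}{\epsilon_J}\Big)+\frac3J\to0 .
\end{equation}
In particular, $d$ is nearly Euclidean.

Finally, let $r\in(r_{J+1},r_J]$. The ball $W^r(\theta)$ contains every $z$ with
$t\leq r$ and no $z$ with $t>2r$. In the remaining range \eqref{eq:ratio}
applies. So for large $J$, this ball lies between the closed Euclidean balls
with center $\theta$ and radii
\[
\frac r{1-\epsilon_J(\Phi_J(\theta)-\eta_J)}\qquad\text{and}\qquad
\frac r{1-\epsilon_J(\Phi_J(\theta)+\eta_J)} .
\]
Both have volume
$s_nr^n\big(1+n\epsilon_J\Phi_J(\theta)+O(\epsilon_J\eta_J+\epsilon_J^2)\big)$,
uniformly in $\theta$ and $r$. This proves \eqref{eq:vol}.
\end{proof}

\end{document}
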